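# Optimal Reconstruction Rates for Sparse-View Tomography Under Compound Gaussian Tree Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an image with a compound Gaussian tree prior can be reconstructed from $q$ tomographic views. For every such prior that treats sibling nodes symmetrically, the smallest mean-squared error is an explicit functional of the scale variables, up to constant factors in the error and logarithmic factors in $q$. The lower bound holds even for an estimator that is told the scales and chooses its views adaptively. The upper bound is attained by a polynomial-time iteration that uses neither the prior nor training data. For multiplicative cascades with scaling function $\zeta$, the error due to missing views decays as $q^{1-2/p}$, where $\zeta(p)=1-p/2$. Every linear method is worse by a power of $q$.

**Index Terms.** Compound Gaussian priors, inverse problems, Radon transform, sparse-view tomography, wavelet trees.

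## Nomenclature

- $\odot$: Hadamard product.
- $D\{v\}$: diagonal matrix with diagonal $v$.
- $\|\cdot\|$: Euclidean, $L^2$, or operator norm.
- $z\wedge t$: the vector with entries $\min(z_\lambda,t)$.
- $C$, $\delta$: positive constants that may change from line to line. In Theorems 2 and 3 they depend only on the wavelet.

## I. Introduction

Sparse-view tomography reconstructs an image from projections in a small number of directions. Lyons, Raj, and Cheney [1] model the wavelet coefficients of the image with a compound Gaussian (CG) prior. With 6 to 15 views, their CG-LS algorithm improves on backprojection, and its unrolled network needs very little training. Their theory establishes convergence to stationary points of a cost function. It leaves open how much accuracy the prior makes possible and whether an efficient algorithm can attain it.

Two bodies of theory bear on these questions. First, classical sampling theory gives squared error of order $q^{-2s}$ from $q$ views of an image with Sobolev smoothness $s$ [2]. This rate ignores the clustering of large coefficients that the CG prior describes.

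Second, compressive sensing exploits sparsity. The closest result is that of Alberti, Felisi, Santacesaria, and Trapasso [3], who recover images with $s$ nonzero wavelet coefficients from about $s$ random views, up to logarithms. Petra and Schnörr [4] treat randomly placed pixels seen from a few fixed directions. Boyer, Bigot, and Weiss [5] give support-dependent conditions for exact recovery from blocks of measurements. To our knowledge, matching upper and lower bounds for tree priors were not known.

### A. Contributions

1. We construct an algorithm, compound Gaussian backprojection (CG-BP). The number of views it needs depends on how many significant coefficients lie *along one line*, rather than on their total number (Theorem 2).
2. We characterize the optimal error for every exchangeable CG tree prior. With logarithmically more views, CG-BP matches an oracle that knows the scales (Theorem 3). This is the main result.
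3. We compute the optimal exponents for cascade priors, separate them from those of all linear methods, and identify a phase transition at dimension one (Theorem 4).
4. For the equally spaced views of [1], we show that nonlinear reconstruction still gains a power of $q$, but that equal spacing can be far from optimal (Proposition 5).

### B. Measurement Model

Fix a real orthonormal wavelet basis $2^j\psi^o(2^jx-k)$ of $L^2(\mathbb R^2)$, with $o\in\{1,2,3\}$, such that

$$\operatorname{supp}\widehat{\psi^o}\subset\{2\le|\xi|\le12\},\qquad |\psi^o(x)|\le Ce^{-4\sqrt{|x|}}.\tag{1}$$

Tensor-product Meyer wavelets with a Gevrey window have these properties [6].

Index the wavelets by $\lambda=(Q,o)$, where $Q=2^{-j}(k+[0,1)^2)$ is a dyadic square with level $j_\lambda=j$ and corner $x_\lambda=2^{-j}k$. Let $\Lambda$ contain the $n=4^J-1$ indices with $Q\subseteq[0,1)^2$ and $j_\lambda<J$. The image is $\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda$.

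For $\omega=(\cos\theta,\sin\theta)$, let $R_\theta f(s)=\int f(s\omega+t\omega^\perp)\,dt$ and $A_\theta c=\sum_\lambda c_\lambda R_\theta\psi_\lambda$. The data are $q$ views

$$y_k=A_{\theta_k}c+\sigma\nu_k,\qquad k=1,\dots,q,$$

where the $\nu_k$ are independent Gaussian white noises on $L^2(\mathbb R)$. The *risk* of an estimator $\hat c$ is $\mathbb E\|\hat c-c\|^2$, which equals the mean-squared image error.

Let $F$ be the ramp filter with symbol $|r|/2$, and put $G_\theta=A_\theta^*FA_\theta\succeq0$. The Fourier slice theorem and polar coordinates give

$$\mathbb E_\theta G_\theta=I\qquad\text{for $\theta$ uniform on }[0,\pi).\tag{2}$$

For $\lambda=(Q,o)$ of level $j$, we have $R_\theta\psi_\lambda(s)=R_\theta\psi^o(2^j(s-\omega\cdot x_\lambda))$. By (1),

$$|R_\theta\psi^o(s)|\le Ce^{-2\sqrt{|s|}},\qquad \|R_\theta\psi_\lambda\|^2\le C2^{-j},\qquad \|FR_\theta\psi_\lambda\|^2\le C2^{j}.\tag{3}$$

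If $\mu$ has level $j'$ and orientation $o'$, then $(G_\theta)_{\lambda\mu}=\kappa(\theta,2^j\omega\cdot(x_\lambda-x_\mu))$, where

$$\kappa(\theta,s)=\frac{2^{j-j'}}{4\pi}\int\widehat{\psi^o}(r\omega)\,\overline{\widehat{\psi^{o'}}(2^{j-j'}r\omega)}\,|r|\,e^{-irs}\,dr.\tag{4}$$

This vanishes if $|j-j'|\ge3$. Otherwise, integration by parts bounds $\kappa$ and its first derivatives by $C(1+|s|)^{-2}$.

### C. Compound Gaussian Prior

A CG prior is the law of

$$c=z\odot u,\qquad u\sim\mathcal N(0,I),$$

where the scale vector $z\ge0$ is independent of $u$ and $\mathbb E\|z\|^2<\infty$.

The dyadic squares form a quadtree. An automorphism of this tree permutes the four children of each square, carrying their subtrees along. We call the prior *exchangeable* if all automorphisms preserve the law of $z$.

This holds whenever $z$ is generated by a Markov process down the tree, with transition and output rules that depend only on the level. It therefore covers the Gaussian tree processes [7] that motivate [1], hidden Markov trees [8], wavelet cascades [9], and Gaussian random tree Besov priors [10].

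## II. Iterative Algorithm (CG-BP)

A *strip* of level $j$ is a set $\{x: m\le2^j\omega\cdot x<m+1\}$, where $m\in\mathbb Z$ and $\theta\in\pi2^{-j}\{0,\dots,2^j-1\}$. For $\rho\in[0,1]^\Lambda$, define the *crossing number*

$$\|\rho\|_X=\max_{j<J}\ \max_{P\text{ a strip of level }j}\ \sum_{j_\lambda=j,\ x_\lambda\in P}\rho_\lambda .$$

At most $2n$ strips give a nonempty sum. A strip contains at most $2N$ points of any $N\times N$ block of corners of its level.

Like CG-LS, our algorithm alternates a data step with a scale step and outputs a Hadamard product.

> **Algorithm 1 (CG-BP).** Choose integers $K\ge1$ and $L\ge J$. Set $B=4L+1$ and $b=\lceil400C_1K\rceil$, with $C_1$ from Lemma 1. Set $w_\lambda=\sigma^22^{j_\lambda}/K$ and $\hat c=0$. Repeat $L$ times:
>
> 1. Take $B$ new batches of $b$ views. Each batch has one uniform random angle in each of $b$ equal subintervals of $[0,\pi)$, with all angles independent.
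> 2. For each batch, form $\hat c+\frac1b\sum_kA_{\theta_k}^*F(y_k-A_{\theta_k}\hat c)$. Let $\tilde c$ be the componentwise median of these $B$ vectors.
> 3. Let $\rho$ maximize $\sum_\lambda\rho_\lambda(\tilde c_\lambda^2-w_\lambda)$ subject to $\rho\in[0,1]^\Lambda$ and $\|\rho\|_X\le K$.
> 4. Set $\hat c=\rho\odot\tilde c$.

The algorithm uses at most $CKL^2$ views, all of which can be drawn in advance. Step 3 is a linear program with $n$ variables and at most $2n$ strip constraints.

The median comes from CountSketch [11], the batches from ordered-subset methods [12], and the projection onto a model from model-based compressive sensing [13]. The following lemma explains why the crossing number is the right constraint.

### A. Recovery of a Fixed Image

**Lemma 1.** *There is a constant $C_1$ such that $\|FR_\theta\psi_\lambda\|^2\le C_12^{j_\lambda}$ and, for all $\rho\in[0,1]^\Lambda$ and $e\in\mathbb R^\Lambda$,*

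$$\sum_\lambda\rho_\lambda\,\mathbb E_\theta(G_\theta e)_\lambda^2\le C_1\|\rho\|_X\|e\|^2 .$$

*Proof.* The first bound is in (3). For the second, write $D=D\{\rho\}$ and fix a level $j$. Replacing $\omega$ by the nearest strip direction changes $2^j\omega\cdot(x_\lambda-x_\mu)$ by at most $\pi\sqrt2$. Summing the bound on (4) over parallel strips shows that the level-$j$ diagonal block of $G_\theta D$ has absolute row sums at most $C\|\rho\|_X$.

The corresponding block of $D^{1/2}G_\theta D^{1/2}$ has the same eigenvalues. By (1), each frequency belongs to at most three levels, so $\|D^{1/2}G_\theta D^{1/2}\|\le3C\|\rho\|_X$. Hence $G_\theta DG_\theta\preceq3C\|\rho\|_XG_\theta$. Averaging and using (2) completes the proof. ∎

**Theorem 2.** *For every $c\in\mathbb R^\Lambda$, every $\sigma\ge0$, and every $S\subseteq\Lambda$ with $\|1_S\|_X\le K$, CG-BP satisfies*

$$\mathbb E\|\hat c-c\|^2\le10\Big(\sum_{\lambda\notin S}c_\lambda^2+\frac{\sigma^2}{K}\sum_{\lambda\in S}2^{j_\lambda}\Big)+2^{-L}(\|c\|^2+\sigma^2).$$

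The proof is in Appendix A. The crossing number never exceeds $|S|$ and is often much smaller.

For example, suppose the level-$j$ coefficients have size $O(2^{-j})$ and are supported within distance $O(2^{-j})$ of a circular edge. A strip meets $O(2^{j/2})$ of them. For $\sigma=0$, Theorem 2 gives squared error $O(K^{-2}+2^{-L})$, whereas keeping only $K$ coefficients can leave error of order $K^{-1}$. Unlike the guarantee in [3], ours holds for each image separately.

### B. Optimality of CG-BP

For a square $Q$ of level $i$ and a level $j\ge i$, the *cell* $\Lambda(Q,j)$ consists of the level-$j$ indices whose squares lie in $Q$. Its *width* is $N=2^{j-i}$, and it has $3N^2$ elements. A set is *$K$-thin* if it has at most $KN$ elements in every cell of width $N$. This is the one-dimensional nonconcentration condition of Katz and Tao [14]. Define

$$\mathcal V_K(z)=\min_{S\ K\text{-thin}}\ \sum_{\lambda\notin S}z_\lambda^2,\qquad \mathcal N_K(z)=\sum_\lambda\min\Big(z_\lambda^2,\ \frac{\sigma^22^{j_\lambda}}K\Big).$$

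The first term measures the cost of missing views. The second is the usual noise term of wavelet–vaguelette estimation [15].

Let $\mathcal R^*(q)$ be the infimum of the risk over all procedures that are told $z$ and choose each of $q$ angles after seeing the earlier views. Once the angles are chosen, the best estimate is the Tikhonov step of CG-LS evaluated at the true scales.

**Theorem 3.** *There are integers $C_0,C_2$, depending only on the wavelet, with the following properties.*

*(a) Let $\sigma>0$ and $z_*=\sigma2^{-J}e^{\sqrt q}$. Every CG prior satisfies*

$$\mathcal R^*(q)\ge\tfrac14\,\mathbb E\big[\mathcal V_{C_0q}(z\wedge z_*)+\mathcal N_{C_0q}(z)\big].$$

*(b) Let the prior be exchangeable, and let $K\ge1$ and $L\ge J$ be integers. CG-BP with parameters $32KL^2$ and $L$ uses at most $C_2KL^4$ views, and*

$$\mathbb E\|\hat c-c\|^2\le10\,\mathbb E\big[\mathcal V_K(z)+\mathcal N_K(z)\big]+2^{-L}\big(11\,\mathbb E\|z\|^2+\sigma^2\big).$$

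The proof is in Appendix B. Taking $K=C_0q$ shows that CG-BP with $O(qL^4)$ views has risk at most

$$40\,\mathcal R^*(q)+10\,\mathbb E\sum_\lambda(z_\lambda^2-z_*^2)_++2^{-L}\big(11\,\mathbb E\|z\|^2+\sigma^2\big).$$

The middle term vanishes unless some $z_\lambda/\sigma$ exceeds $2^{-J}e^{\sqrt q}$. Up to the two remainders and a constant factor in the risk, knowing the prior, knowing the scales, and adapting the views together save only a polylogarithmic factor in the number of views.

## III. Cascade Priors

### A. Optimal Rates

Attach independent copies of a multiplier $W\ge0$ to the edges of the quadtree. Let $z_{(Q,o)}=z_Q$ be the product of the multipliers on the path from the root to $Q$. Assume $0<\mathbb EW^2<1/4$, which keeps the image energy bounded as $J$ grows. The *scaling function*

$$\zeta(p)=-\log_2\mathbb E(2W)^p,\qquad 0<p\le2,$$

is concave, with $\zeta(2)>0$ and $\zeta(0+)=-\log_2\mathbb P(W>0)$.

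Suppose that $\mathbb P(W>0)>1/2$. For $k=1,2,3$, the concave function $\zeta(p)-k(1-p/2)$ is negative at $0+$ and positive at $2$. It therefore has a unique root $p_k\in(0,2)$, and $\zeta'(p_k)>-k/2$. Put

$$\beta=\frac2{p_1}-1,\qquad \alpha=1-\frac{p_3}2 .$$

**Theorem 4.**

*(a) Suppose $\mathbb P(W>0)>1/2$. Fix $M>0$ and then a sufficiently large $M'$. Let $q^{-M}\le\sigma\le1$ and $J=\lceil M'\log_2q\rceil$. As $q\to\infty$, both $\mathcal R^*(q)$ and the risk of CG-BP with at most $q$ views are within a factor $(\log q)^{O(1)}$ of*

$$q^{-\beta}+(\sigma^2/q)^{\alpha}.$$

*The parameters of CG-BP can be chosen independently of the law of $W$.*

*(b) Suppose $2^J\ge4C_0q$ and $z_*\ge1$. Every linear estimator whose angles are chosen independently of the image has risk at least $\delta q^{-\zeta(2)}$.*

*(c) If $\mathbb P(W>0)\le1/2$, then $\mathbb E\mathcal V_K(z)\le C_\gamma JK^{-\gamma}$ for every $\gamma>0$.*

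The proof is in Appendix C. We have $\beta=2\zeta(p_1)/p_1$, and $\zeta(p)/p$ is strictly decreasing unless $W$ is constant. Thus $\beta>\zeta(2)$ for every nonconstant multiplier.

For a Gaussian tree process with exponential nonlinearity, take $\log_2(2W)\sim\mathcal N(-H,v/\ln2)$ with $0<v<H$. Then $\zeta(p)=Hp-vp^2/2$, and

$$\beta=H-\tfrac12+\sqrt{(H+\tfrac12)^2-2v},\qquad \zeta(2)=2(H-v).$$

With $H=1$ and $v=0.9$, the optimal low-noise rate is about $q^{-1.17}$, while no linear method improves on $q^{-0.2}$.

If $W$ takes only one nonzero value, the active squares form a fractal percolation with dimension parameter $d=2+\log_2\mathbb P(W>0)$. For $d>1$ we obtain $\beta=\zeta(2)/(d-1)$. For $d\le1$, the cost of missing views decays faster than every power. The critical dimension is the same as in Marstrand's projection theorem [16].

### B. Equally Spaced Views

**Proposition 5.** *Let $\theta_k=\pi k/q$.*

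*(a) Consider a cascade with $\mathbb P(W>0)>1/2$ and $\zeta(2)<2$. Put $s=2/p_2-1$ and $s_0=\zeta(2)/2$. Suppose $2^J\ge q$ and $\sigma\le4^{-J}$. Filtered backprojection, followed by keeping the $\lceil q^{2/(1+s-s_0)}\rceil$ coefficients of largest magnitude at each level, has risk at most*

$$CJ^2q^{-2s/(1+s-s_0)}.$$

*The exponent exceeds $\zeta(2)$ unless $W$ is constant.*

*(b) Fix $\epsilon\in(0,1/2)$ and $M\ge2$, and let $\sigma=q^{-M}$. For all large $q$, there is an exchangeable CG prior for which every estimator using these $q$ views has risk at least $1/4$, even if it is told $z$. For the same prior, CG-BP has risk $O(q^{3-2M})$ with only $O(q^{1/2+\epsilon}\log^4q)$ views.*

The proof is in Appendix D. Part (a) establishes a polynomial advantage over linear reconstruction in the geometry of [1]. Part (b) shows that no algorithm can achieve Theorem 3(b) with equally spaced angles.

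## IV. Conclusion and Future Work

For exchangeable CG priors, the accuracy of sparse-view tomography is governed by a local count. With $q$ views, one can resolve about $qN$ coefficients in each cell of width $N$. CG-BP attains this limit in all cells simultaneously, up to logarithms and without training.

Several questions remain. We have not optimized the logarithmic factors, and our lower bound uses band-limited wavelets. We have not determined the optimal cascade exponent for equally spaced views. Finally, our upper bounds do not concern CG-LS itself, and whether it attains these rates is open.

## V. Appendix

### A. Theorem 2 Details

Condition on all earlier rounds. Let $e=c-\hat c$ be the current error and let $d=\tilde c-c$. Write $w(S)=\sum_{\lambda\in S}w_\lambda$.

*The scale step.* Convexity gives

$$(\rho_\lambda\tilde c_\lambda-c_\lambda)^2\le\rho_\lambda d_\lambda^2+(1-\rho_\lambda)c_\lambda^2 .$$

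Since $1_S$ is feasible in Step 3, the optimality of $\rho$ implies

$$\sum_{S}(1-\rho_\lambda)\tilde c_\lambda^2\le\sum_{S^c}\rho_\lambda\tilde c_\lambda^2+w(S)-\langle\rho,w\rangle .$$

Use $c_\lambda^2\le2\tilde c_\lambda^2+2d_\lambda^2$ on $S$ and $\tilde c_\lambda^2\le2c_\lambda^2+2d_\lambda^2$ on $S^c$. Together these give

$$\|\rho\odot\tilde c-c\|^2\le5\sum_{S^c}c_\lambda^2+2w(S)-2\langle\rho,w\rangle+5\sum_\Lambda\rho_\lambda d_\lambda^2+2\sum_Sd_\lambda^2 .\tag{5}$$

*The median.* By (2), each batch vector has mean $c$. Its $\lambda$th entry has variance at most $v_\lambda/b$, where

$$v_\lambda=\mathbb E_\theta(G_\theta e)_\lambda^2+C_1\sigma^22^{j_\lambda}.$$

If the median deviates from $c_\lambda$ by a given amount, at least half the batches do. Chebyshev's inequality and independence therefore give $\mathbb P(d_\lambda^2>tv_\lambda/b)\le(4/t)^{B/2}$ for $t\ge1$. Integrating, the excess $\Delta_\lambda=(d_\lambda^2-16v_\lambda/b)_+$ satisfies $\mathbb E\Delta_\lambda\le16\cdot2^{-B}v_\lambda/b$.

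We have $\|1_\Lambda\|_X\le3\cdot2^J$ and $\sum_\lambda2^{j_\lambda}\le8^J$. Lemma 1 and $B=4L+1$ then yield

$$\sum_\lambda\mathbb E\Delta_\lambda\le\frac{8C_1}b\big(\|e\|^2+2^{-L}\sigma^2\big).$$

*Contraction.* Lemma 1 holds for all weight vectors simultaneously, so it applies to the data-dependent $\rho$ as well as to $1_S$. The last two terms of (5) are therefore at most

$$\frac{16C_1K}b\big(7\|e\|^2+5\langle\rho,w\rangle+2w(S)\big)+7\sum_\lambda\Delta_\lambda .$$

Since $b\ge400C_1K$,

$$\mathbb E\|\rho\odot\tilde c-c\|^2\le\tfrac12\|e\|^2+5\sum_{S^c}c_\lambda^2+3w(S)+2^{-L-1}\sigma^2 .$$

Iterating $L$ times from $e=c$ proves the theorem. ∎

### B. Theorem 3 Details

**Proof of (a).** Fix $z$ and discard the coordinates where it vanishes. The rule for choosing each angle contributes no factor involving $c$ to the likelihood. The posterior is therefore Gaussian with covariance

$$\Sigma=\big(D\{z\}^{-2}+\sigma^{-2}\Gamma\big)^{-1},\qquad \Gamma=\sum_kA_{\theta_k}^*A_{\theta_k}.\tag{6}$$

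It suffices to bound $\operatorname{tr}\Sigma$ from below for arbitrary angles. Put $K=C_0q$, with $C_0\ge15$ sufficiently large. From $\Sigma_{\lambda\lambda}\ge1/(\Sigma^{-1})_{\lambda\lambda}$ and (3),

$$\operatorname{tr}\Sigma\ge\tfrac12\mathcal N_K(z).\tag{7}$$

*Nearly invisible vectors in one cell.* Let $h$ be supported on a cell $\Lambda(Q,j)$ of width $N>K/3$. The function $g=A_\theta h$ has spectrum in $|r|\le4\pi2^j$. The sampling theorem gives

$$\|g\|^2=2^{-j-2}\sum_{m\in\mathbb Z}g(2^{-j-2}m)^2 .$$

At most $15N$ sample points lie within distance $N2^{-j}$ of the interval $\omega\cdot Q$. If $g$ vanishes at these points, then (3) and the triangle inequality give

$$\|g\|\le C\|h\|_1\Big(\sum_{m\ge0}e^{-4\sqrt{N+m/4}}\Big)^{1/2}\le Ce^{-\sqrt N}\|h\|_1 .$$

Impose this for all $q$ views. At most $15qN\le KN$ linear conditions then ensure

$$\|\Gamma^{1/2}h\|\le C\sqrt q\,e^{-\sqrt N}\|h\|_1\le e^{-\sqrt q}\|h\|_1 .\tag{8}$$

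The last inequality uses $N>C_0q/3$.

*Counting across cells.* Scan the indices in decreasing order of $z_\lambda$, adding each to a set $S$ whenever $S$ remains $K$-thin. Fix $0<t\le z_*^2$ and let $U_t=\{\lambda:z_\lambda^2>t\}$.

Each element of $U_t\setminus S$ was rejected because it lies in a cell containing exactly $KN$ elements of $S\cap U_t$, where $N$ is the width of that cell. Such a cell has $3N^2>KN$. Cells are nested or disjoint, so the maximal cells obtained in this way are disjoint and cover $U_t\setminus S$.

In each maximal cell, consider vectors supported on $U_t$ and impose the conditions giving (8). The direct sum of these spaces has dimension at least $|U_t\setminus S|$. The outer inequality of (8) persists on the direct sum by the triangle inequality. Since $\|h\|_1\le2^J\|h\|$, every vector in this space satisfies

$$h^T\Sigma^{-1}h\le(t^{-1}+z_*^{-2})\|h\|^2\le2t^{-1}\|h\|^2 .$$

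By the min–max principle, $\Sigma$ has at least $|U_t\setminus S|$ eigenvalues of size at least $t/2$. Integrating over $t$,

$$\operatorname{tr}\Sigma\ge\frac12\int_0^{z_*^2}|U_t\setminus S|\,dt=\frac12\sum_{\lambda\notin S}\min(z_\lambda^2,z_*^2)\ge\frac12\mathcal V_K(z\wedge z_*).$$

Averaging this bound with (7) proves (a). ∎

A thin set may contain a long straight segment, so its crossing number can be large. The next lemma shows that this is unlikely after a random automorphism. Related martingale arguments control slices of random fractals [17].

**Lemma 6.** *Let $S$ be $K$-thin, let $L\ge J$, and let $\tau$ be a uniformly random automorphism of the quadtree. Then $\|1_{\tau S}\|_X\le32KL^2$ with probability at least $1-2^{-L}$.*

*Proof.* Fix a strip $P$ of level $j$. For a square $Q$ of level $i\le j$, let $a(Q)=|S\cap\Lambda(Q,j)|$. Let $\phi(Q)$ be the fraction of the level-$j$ corners in $Q$ that lie in $P$. Then $a(Q)\le K2^{j-i}$ and $\phi(Q)\le2\cdot2^{i-j}$. Define

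$$X_i=\sum_{Q\text{ of level }i}a(Q)\,\phi(\tau Q).$$

Each summand is at most $2K$, and $X_j$ counts the level-$j$ elements of $\tau S$ in $P$.

Condition on $\tau$ through level $i$, and group the terms of $X_{i+1}$ by parent. The groups are independent, lie in $[0,8K]$, and have total mean $X_i$. Hence, for $t>0$,

$$\mathbb E\big[e^{tX_{i+1}/(8K)}\,\big|\,\tau\text{ through level }i\big]\le e^{(e^t-1)X_i/(8K)} .$$

Because $e^{1/(i+2)}-1\le1/(i+1)$, the process $\exp\big(X_i/(8K(i+1))\big)$ is a supermartingale. Its initial value is at most $e^{1/4}$. Since $j+1\le L$, Markov's inequality gives $\mathbb P(X_j>32KL^2)\le e^{1/4-4L}$. A union bound over at most $2\cdot4^L$ strips finishes the proof. ∎

**Proof of (b).** Given $z$, take a set attaining $\mathcal V_K(z)$ and remove its indices with $z_\lambda^2\le\sigma^22^{j_\lambda}/K$. The resulting set $S$ is $K$-thin, and

$$\sum_{\lambda\notin S}z_\lambda^2+\frac{\sigma^2}K\sum_{\lambda\in S}2^{j_\lambda}\le\mathcal V_K(z)+\mathcal N_K(z).$$

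Let $\tau$ be an independent uniform automorphism and define $z'_{\tau\lambda}=z_\lambda$. By exchangeability, we may compute the risk with $z'$ in place of $z$.

When the event of Lemma 6 holds, apply Theorem 2 with the set $\tau S$. Otherwise apply it with the empty set. The second case has conditional probability at most $2^{-L}$ given $z$. Averaging over $u$, $\tau$, and $z$ gives the claim. ∎

### C. Theorem 4 Details

Constants may now depend on the law of $W$. For $0<p\le2$, define

$$m(p)=4\mathbb EW^p=2^{2-p-\zeta(p)},\qquad Y_l=m(p)^{-l}\sum_{Q\text{ of level }l}z_Q^p .$$

Then $m(2)<1$ and $m(p_k)=2^{(2-k)(1-p_k/2)}$.

Kahane and Peyrière [18] proved that the cascade martingale on a four-ary tree, with nonnegative mean-one weights $V$, is bounded in $L^r$ whenever $r>1$ and $\mathbb EV^r<4^{r-1}$. For $V=W^p/\mathbb EW^p$ and $r=2/p$, this condition is $m(2)<m(p)^{2/p}$. Hence

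$$\sup_l\mathbb EY_l^{2/p}<\infty\qquad\text{for }p\in\{p_1,p_2\}.\tag{9}$$

We also use Stechkin's inequality. For nonnegative numbers $a_1\ge a_2\ge\cdots$,

$$\sum_{i>k}a_i^2\le k^{1-2/p}\Big(\sum_ia_i^p\Big)^{2/p}.\tag{10}$$

*Upper bounds in (a).* In every cell of width $N$, mark all but the $KN$ largest scales. The indices that are never marked form a $K$-thin set.

Take $p=p_1$. By (9) and (10), the expected energy marked in a cell of width $2^l$ under $Q$ is at most

$$C\,\mathbb Ez_Q^2\,(K2^l)^{1-2/p}m(p)^{2l/p}=CK^{-\beta}\,\mathbb Ez_Q^2 .$$

There are at most $J$ values of $l$, and $\sum_Q\mathbb Ez_Q^2\le1/(1-m(2))$. Thus

$$\mathbb E\mathcal V_K(z)\le CJK^{-\beta}.\tag{11}$$

Next take $p=p_3$ and $\eta=\sigma^2/K$. The inequality $\min(z_\lambda^2,\eta2^j)\le z_\lambda^p(\eta2^j)^{1-p/2}$ gives $\mathbb E\mathcal N_K(z)\le3J\eta^\alpha$. Apply Theorem 3(b) with $L=\lceil(\log_2q)^2\rceil$ and $K=\lfloor q/(C_2L^4)\rfloor$. This bounds the risk of CG-BP, and hence $\mathcal R^*(q)$.

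*Lower bounds in (a).* Now let $K=C_0q$ and $\eta=\sigma^2/K$. For $p\in\{p_1,p_3\}$, tilt the law of $W$ by the density $W^p/\mathbb EW^p$. Under the tilted law, $-\log_2W$ has all moments and has mean $a=1+\zeta'(p)$.

Put $t=2^{-al}$. Let $Y_l'$ be the part of $Y_l$ contributed by squares with $t\le z_Q\le Ct$. Its expectation is the tilted probability that a product of $l$ multipliers lies in $[t,Ct]$. For a sufficiently large fixed $C$ and all large $l$, the Berry–Esseen theorem gives $\mathbb EY_l'\ge\delta l^{-1/2}$. If the tilted law is degenerate, this bound is immediate.

The number $N_l$ of level-$l$ squares with $z_Q\ge t$ satisfies

$$N_l\ge\delta\,m(p)^lt^{-p}Y_l'.\tag{12}$$

First take $p=p_1$, so that $\gamma=p(a-1/2)>0$. Since $Y_l'\le Y_l$, Hölder's inequality and (9) give $\mathbb P(Y_l'\ge\frac12\mathbb EY_l')\ge l^{-C}$. On this event, (12) yields $N_l\ge\delta l^{-1/2}2^{(1+\gamma)l}$.

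Choose the least $l$ for which $\delta l^{-1/2}2^{\gamma l}\ge2K$. Then $l=O(\log K)$ and $2^{\gamma l}\le CK\sqrt l$. A $K$-thin set has at most $K2^l$ indices of level $l$, and $t\le1$. On the event above, therefore,

$$\mathcal V_K(z\wedge1)\ge K2^lt^2=K2^{-2\gamma l/p}\ge\delta K^{-\beta}l^{-1/p}.$$

Next take $p=p_3$, so that $2a+1>0$. Choose the least $l$ with $t^22^{-l}\le\eta$. By (12),

$$\mathbb E\mathcal N_K(z)\ge t^2\,\mathbb EN_l\ge\delta l^{-1/2}(t^22^{-l})^{1-p/2}\ge\delta l^{-1/2}\eta^\alpha .$$

Both choices of $l$ tend to infinity with $q$, and both are less than $J$ when $M'$ is large enough. Also $z_*\ge1$ for large $q$. Theorem 3(a) completes the proof of (a).

*Part (b).* The risk of a linear estimator depends only on the covariance of $c$. We may therefore replace the scales by the deterministic values $\bar z_\lambda^2=\mathbb Ez_\lambda^2=4^{-j_\lambda}2^{-j_\lambda\zeta(2)}$.

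Let $K=C_0q$ and choose $l$ with $K\le2^l<2K$. A $K$-thin set omits at least $2\cdot4^l$ indices of level $l$. Thus $\mathcal V_K(\bar z)\ge2\cdot2^{-l\zeta(2)}$, and Theorem 3(a) applies.

*Part (c).* Here $\zeta(0+)\ge1$, so concavity gives $\zeta(p)>1-p/2$ on $(0,2]$. Replace $W$ by $\max(W,\epsilon)$, which can only increase $\mathcal V_K$. For small $\epsilon$, the new cascade satisfies (11), and its root $p_1$ tends to zero with $\epsilon$. Its exponent $\beta$ is therefore arbitrarily large. ∎

### D. Proposition 5 Details

**Proof of (a).** The map $\theta\mapsto\omega\cdot(x_\lambda-x_\mu)$ has at most two monotone pieces on $[0,\pi]$. By the derivative bounds on (4), $\theta\mapsto(G_\theta)_{\lambda\mu}$ has total variation at most $C$.

Comparing a Riemann sum with (2), every entry of $E=\frac1q\sum_kG_{\theta_k}-I$ is at most $C/q$ in absolute value. Entries whose levels differ by three or more vanish.

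Given $z$, each level-$j$ entry of $Ec$ is thus centered Gaussian with variance at most $Cq^{-2}\sum_{|j_\mu-j|\le2}z_\mu^2$. The Gaussian maximal inequality gives

$$\mathbb E\max_{j_\lambda=j}(Ec)_\lambda^2\le CJq^{-2}4^{-js_0}.$$

By (3), the backprojected noise has total expected energy at most $C\sigma^28^J/q\le Cq^{-2}$.

Suppose we keep $k$ coefficients per level. Apply (5) with $w=0$, taking $S$ to contain the $k$ largest scales at each level. Use (9) and (10) with $p=p_2$, together with $\min(k,3\cdot4^j)4^{-js_0}\le Ck^{1-s_0}$. The risk is at most

$$CJ^2\big(k^{-s}+q^{-2}k^{1-s_0}\big).$$

The stated choice of $k$ balances the two terms. If $W$ is nonconstant, then $s=\zeta(p_2)/p_2>s_0$. Since $s_0<1$, this implies $2s/(1+s-s_0)>2s_0$. ∎

**Proof of (b).** We use the displacement of wave packets caused by angular aliasing, as described by Stefanov [19].

Choose $J$ and $i$ with $16q\le2^J<32q$ and $q^{\epsilon-1/2}\le2^{-i}<2q^{\epsilon-1/2}$. Draw two independent uniform squares $Q_1,Q_2$ of level $i$. Set $z_{(Q,o)}=1$ if $Q\subseteq Q_1\cup Q_2$, and zero otherwise.

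This prior is exchangeable. Its support has at most $\min(3N^2,6\cdot4^{J-i})$ elements in a cell of width $N$, so it is $K$-thin with $K=5\cdot2^{J-i}=O(q^{1/2+\epsilon})$. Hence $\mathcal V_K=0$ and $\mathcal N_K\le8^J\sigma^2$. Theorem 3(b), with $L$ a large multiple of $\log q$, proves the assertion about CG-BP.

With probability at least $1/2$, the centers $x_1,x_2$ of the two squares are at distance at least $1/4$. On this event, choose $\xi_0$ such that $2q\nabla\arg(\xi_0)=x_1-x_2$. Then $\sqrt2q\le|\xi_0|\le8q$.

Fix a nonzero smooth function $\varphi$ supported in the unit disk, and define

$$\hat g(\xi)=q^{-1/2}\,\varphi\Big(\frac{\xi-\xi_0}{\sqrt q}\Big)\,e^{-\mathrm ix_1\cdot\xi}\,\big(1-e^{2\mathrm iq\arg\xi}\big).$$

The last factor vanishes on all $q$ sampled lines. Hence $f=\operatorname{Re}g$ satisfies $R_{\theta_k}f=0$ for every $k$.

In the variable $(\xi-\xi_0)/\sqrt q$, each derivative of $2q\arg\xi$ of order at least two is bounded on the unit disk, uniformly in $q$. Therefore $g=g_1-g_2$, where $\|g_1\|=\|g_2\|$ is a positive constant and, for every $N$,

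$$|g_a(x)|\le C_N\sqrt q\,(1+\sqrt q\,|x-x_a|)^{-N},\qquad a=1,2.$$

The two packets are asymptotically orthogonal, and $g$ and $\bar g$ have disjoint spectra. Thus $\|f\|\ge\delta$.

The spectrum of $f$ lies in $q\le|\xi|\le9q$, so its wavelet coefficients vanish outside the levels $i\le j<J$. By (1) and the decay above, the coefficients whose squares lie outside $Q_1\cup Q_2$ have $\ell_1$ norm $O(q^{-N})$ for every $N$.

Let $h$ be the vector of remaining coefficients. Then $\|h\|\ge\delta$, and (3) gives $\|A_{\theta_k}h\|=O(q^{-N})$ for every $k$ and $N$. By (6), $h^T\Sigma^{-1}h\le2\|h\|^2$ for large $q$. Thus $\operatorname{tr}\Sigma\ge1/2$ with probability at least $1/2$, and the risk is at least $1/4$. ∎
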